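# Sharp hypercontractive and functional inequalities for subgaussian measures via resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aishwarya and Rotem showed that the Gaussian HWI, logarithmic Sobolev and Talagrand inequalities improve by a factor of two for even strongly log-concave measures. We ask what remains if one keeps only the bound $\int e^{\langle\theta,x\rangle}d\mu\le e^{|\theta|^2/2}$. For such measures the logarithmic Sobolev and Talagrand inequalities keep the full improvement, and dilates of the Gaussian are extremal in every dimension. No symmetry, convexity or spectral gap is needed. In contrast, the curvature constant in the HWI inequality admits no dimension-free improvement.

We then turn to hypercontractivity. Nelson's exponent $1+(p-1)e^{2t}$ improves to $1+(p-1)e^{4t}$, for all functions, once both norms are maximized over translations. For subgaussian densities and the usual norms, we find the best dimension-free exponent for every $p\ge2$. At $p=2$ it is $1+e^{3t}$.

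## 1. Introduction

### 1.1. Improved Gaussian functional inequalities

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For a probability measure $\mu=f\gamma$ put
$$D(\mu)=\int\log f\,d\mu,\qquad I(\mu)=\int|\nabla\log f|^2d\mu,\qquad W(\mu)=W_2(\mu,\gamma).$$
Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $L=\Delta-\langle x,\nabla\rangle$. The inequalities of Gross [Gr] and Talagrand [Ta] state that $2D\le I$ and $W^2\le2D$. Both follow from the case $c=1$, due to Otto and Villani [OV], of the HWI inequality
$$D(\mu)\le W(\mu)\sqrt{I(\mu)}-\tfrac c2W(\mu)^2\tag{1}$$
and its version with the roles of $\mu$ and $\gamma$ exchanged.

Aishwarya and Rotem proved the following by means of displacement convexity.

**Theorem 1.1** ([AR]). *If $f$ is even and log-concave, then (1) holds with $c=2$, and*
$$4D(\mu)\le I(\mu),\qquad W(\mu)^2\le D(\mu),\qquad D(P_t^*\mu)\le e^{-4t}D(\mu).\tag{2}$$
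*Moreover, $2n(e^{2D/n}-1)\le I$ and $-n\log\cos(\sqrt{2/n}\,W)\le D$.*

Their proof rests on a Poincaré inequality along the transport, and they show that evenness alone is not enough. Other dimension-free improvements also go through a spectral gap.

- Fathi, Indrei and Ledoux [FIL] proved $4D\le I$ for centered measures with Poincaré constant $1$.
- Mikulincer [Mi] improved Talagrand's inequality under a Poincaré assumption.
- Brigati, Dolbeault and Simonov [BDS] treated centered measures with $\iint e^{\varepsilon|x-y|^2}d\mu\,d\mu\le C$, which acquire a spectral gap along the flow. Their gain depends on $\varepsilon$ and $C$, and for product measures $C$ grows exponentially with $n$.

A bound on the covariance does not suffice. Eldan, Lehec and Shenfeld [ELS, Theorem 4] found isotropic measures with $\frac12I-D\to0$ and $W\to\infty$.

### 1.2. Functional inequalities for subgaussian measures

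The measures in Theorem 1.1 have another property, which involves only their one-dimensional marginals.

**Definition 1.2.** A probability measure $\mu$ is *$s$-subgaussian* if $\int e^{\langle\theta,x\rangle}d\mu\le e^{s|\theta|^2/2}$ for all $\theta\in\mathbb R^n$. *Subgaussian* always means $1$-subgaussian.

**Question 1.3.** How much of Theorem 1.1 holds for all subgaussian measures?

A subgaussian measure may have disconnected support, so it need not satisfy any Poincaré inequality. Nevertheless, everything except the HWI inequality survives, and in a sharp form. Write $\gamma_\sigma=N(0,\sigma^2\mathrm{Id})$, so that for $0<\sigma\le1$
$$D(\gamma_\sigma)=\tfrac n2(\sigma^2-1-2\log\sigma),\qquad I(\gamma_\sigma)=n(\sigma^{-1}-\sigma)^2,\qquad W(\gamma_\sigma)=\sqrt n\,(1-\sigma).$$

**Theorem 1.4.** *Let $\mu$ be subgaussian with $D(\mu)<\infty$, and choose $\sigma\in(0,1]$ with $D(\gamma_\sigma)=D(\mu)$. Then*
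$$I(\mu)\ge I(\gamma_\sigma),\qquad W(\mu)\le W(\gamma_\sigma),\qquad D(P_t^*\mu)\le D(P_t^*\gamma_\sigma)\quad(t\ge0).$$

Since Theorem 1.1 applies to $\gamma_\sigma$, this extends (2) and both dimensional inequalities to all subgaussian measures. We deduce Theorem 1.4 from a dimension-free statement.

**Theorem 1.5.** *If $\mu$ is $s$-subgaussian with $s\ge1$, then*
$$D(\mu)\le\frac{s}{2(s+1)}I(\mu),\qquad W(\mu)^2\le\frac{2s}{s+1}D(\mu),\qquad D(P_t^*\mu)\le e^{-2(1+1/s)t}D(\mu).$$

The constants are optimal for $s=1$. We do not determine the best constants for $s>1$.

In [AR] the inequalities (2) are corollaries of an improved HWI inequality. For subgaussian measures that route is closed.

**Theorem 1.6.** *For every $c>1$, inequality (1) fails for some even subgaussian measure in some dimension.*

### 1.3. The optimal rate of hypercontractivity

Nelson's theorem [Ne] says that $\|P_tf\|_q\le\|f\|_p$ for $q=1+(p-1)e^{2t}$, and Gross showed that it is equivalent to $2D\le I$. Refinements are known under Hessian bounds on $\log f$ [BNT], and for even functions in the reverse range of exponents [NT].

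Gross's argument applies the logarithmic Sobolev inequality to powers of $P_tf$, and taking powers does not preserve subgaussianity. So it is not clear what (2) should imply. We give two answers. For $f\ge0$ let
$$[f]=\sup_{\theta\in\mathbb R^n}\int f(x+\theta)\,d\gamma(x).$$
A probability density $f$ is subgaussian exactly when $[f]=1$.

**Theorem 1.7.** *Let $p>1$, $t>0$ and $q=1+(p-1)e^{4t}$. Every measurable $f\ge0$ satisfies*
$$\big[(P_tf)^q\big]^{1/q}\le\big[f^p\big]^{1/p}.$$
*No larger $q$ works in all dimensions.*

**Corollary 1.8.** *Let $X,X'$ be standard Gaussian vectors with correlation $\rho\in(0,1)$. For every Borel set $A$,*
$$\mathbb P(X\in A,\ X'\in A)\le\Big(\sup_x\gamma(A+x)\Big)^{2/(1+\rho^2)}.$$

Nelson's theorem gives $\gamma(A)^{2/(1+\rho)}$. Thus $\rho$ improves to $\rho^2$ for every set whose measure cannot be increased by a translation.

If $f$ is even with convex superlevel sets, then $[f^p]=\|f\|_p^p$, and Theorem 1.7 gives ordinary hypercontractivity at the rate $e^{4t}$. For general subgaussian densities the rate turns out to be neither $e^{2t}$ nor $e^{4t}$. Define
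$$q_p(t)=1+\tfrac{p-2}{2}e^{2t}+\sqrt{\tfrac{(p-2)^2}{4}e^{4t}+(p-1)e^{6t}}.$$
Then $q_p(t)\sim\sqrt{p-1}\,e^{3t}$ as $t\to\infty$.

**Theorem 1.9.** *Let $t>0$.*

1. *Let $p\ge2$, $q=q_p(t)$ and $\eta=1-p/(1+(q-1)e^{-2t})$. Then $0<\eta<1$, and every measurable $f\ge0$ satisfies $\|P_tf\|_q\le\|f\|_p^{1-\eta}[f]^\eta$. In particular,*
$$\|P_tf\|_{1+e^{3t}}\le\|f\|_2^{\,1-\tanh(t/2)}\,[f]^{\tanh(t/2)}.$$
*For subgaussian probability densities this gives $\|P_tf\|_q\le\|f\|_p$.*
2. *Let $p>1$ and $q>q_p(t)$. Then $\|P_tf\|_q$ is unbounded over all dimensions and all even subgaussian probability densities with $\|f\|_p\le2$.*

We do not know whether the first part holds for $1<p<2$.

Section 2 contains background and outlines the method. Section 3 proves Theorems 1.4–1.6, and Section 4 deals with hypercontractivity.

**Notation.** Densities and norms are taken with respect to $\gamma$ unless stated otherwise. We write $\Phi$ for the normal distribution function and $\operatorname{MI}(Y;Y')$ for mutual information.

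## 2. Subgaussian measures, Gaussian mixtures, and the idea of the proofs

Put $e_\theta(x)=e^{\langle\theta,x\rangle-|\theta|^2/2}$, so that $[f]=\sup_\theta\int fe_\theta\,d\gamma$. Since $P_te_\theta=e_{e^{-t}\theta}$, we have $[P_tf]=[f]$. Subgaussian measures are centered. For $s\ge1$, the class of $s$-subgaussian measures is preserved by $P_t^*$.

**Example 2.1.** If $f$ is even with convex superlevel sets, then $[f]=\int f\,d\gamma$ by Anderson's inequality [An]. This covers the measures of Theorem 1.1. Any product of even measures on $[-1,1]$ is also subgaussian.

We use the following facts from [OV]. Let $D(\mu)<\infty$ and $\mu_t=P_t^*\mu$. Then $D(\mu_t)$ is continuous on $[0,\infty)$, tends to $0$, and has derivative $-I(\mu_t)$ for $t>0$. Also $I(\mu_t)\le I(\mu)$ and $W(\mu)\le\int_0^\infty\sqrt{I(\mu_t)}\,dt$.

Consequently, suppose that $I(\mu_t)\ge\Psi(D(\mu_t))$ for all $t>0$, where $\Psi$ is continuous and increasing with $\Psi(0)=0$. Then
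$$W(\mu)\le\int_0^{D(\mu)}\frac{dy}{\sqrt{\Psi(y)}},\qquad D(\mu_t)\le y(t),\quad\text{where }y'=-\Psi(y),\ y(0)=D(\mu).\tag{3}$$

We measure the failure of subgaussianity by
$$S_s(\mu)=\sup_\nu\int\log\Big(\int e^{\langle\theta,x\rangle-s|\theta|^2/2}\,d\nu(\theta)\Big)d\mu(x),$$
where $\nu$ ranges over probability measures on $\mathbb R^n$. By Jensen's inequality, $S_s(\mu)\le0$ when $\mu$ is $s$-subgaussian. For $s=1$ the inner integral is the density $g_\nu=\int e_\theta\,d\nu(\theta)$ of the mixture $\nu*\gamma$.

The main step is to write $X\sim\mu$ as a sum of many small increments and to resample them one at a time. The mutual information between the old and new increments is at most $\frac12I-D$. On the other hand, the new increments predict the old ones, and for a subgaussian vector prediction costs information. Comparing the two bounds gives Theorem 1.5.

The ingredients have the following origins.

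- The increments discretize Föllmer's process, used for the logarithmic Sobolev inequality in [Le, ELS].
- The mutual information equals their dual total correlation, which Austin [Au] related to mixtures of product measures.
- The information cost of prediction is the principle behind the bias bound of Russo and Zou [RZ].

For hypercontractivity we run Gross's argument with a weight $g_\nu$ that is optimized at each time. The optimality condition, familiar from maximum likelihood for mixtures [Li], splits the relevant measure into translates of subgaussian measures.

## 3. Functional inequalities for subgaussian measures

**Lemma 3.1.** *Let $\mu$ have a smooth positive density $f$ and $I(\mu)<\infty$. For every $s\ge1$,*
$$\tfrac1sD(\mu)\le\tfrac12I(\mu)-D(\mu)+S_s(\mu).$$

*Proof.* Write $D=D(\mu)$ and $I=I(\mu)$. Fix an integer $N\ge1$ and let $\lambda=N(0,\mathrm{Id}/N)$. Let $Y=(Y_1,\dots,Y_N)$ have density $p(y)=f(y_1+\dots+y_N)$ with respect to $\lambda^{\otimes N}$. Then $X=\sum Y_i$ has law $\mu$, and $\mathbb E\log p(Y)=D$. Put $v=\nabla\log f(X)$.

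Let $p_i(\cdot\mid y_{-i})$ be the conditional density of $Y_i$ given the other coordinates, with respect to $\lambda$. For $i=1,\dots,N$ in turn, draw $Y_i'$ from $p_i(\cdot\mid Y'_{<i},Y_{>i})$. By induction, each vector $(Y'_{\le i},Y_{>i})$ has the law of $Y$.

*Upper bound on the information.* The pair $(Y,Y')$ has density $p(y)\prod_ip_i(y_i'\mid y'_{<i},y_{>i})$. Hence
$$\operatorname{MI}(Y;Y')=\sum_i\mathbb E\log p_i(Y_i\mid Y_{-i})-D\le\tfrac12I-D.\tag{4}$$
Indeed, the logarithmic Sobolev inequality for $\lambda$ bounds each summand by $\mathbb E|v|^2/(2N)$.

*The predictors.* Let $v_i=\mathbb E[v\mid Y_{\le i}]$ for $0\le i\le N$. The logarithmic gradient in $y_i$ of the density of $Y_{\le i}$ is $v_i$. So the chain rule for entropy and the logarithmic Sobolev inequality for $\lambda$ give
$$D\le\frac1{2N}\sum_{i=1}^N\mathbb E|v_i|^2\le\frac1{2N}\sum_{i=1}^N\mathbb E|v_{i-1}|^2+\frac I{2N}.$$
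Gaussian integration by parts gives $\mathbb E[Y_i\mid Y_{<i}]=v_{i-1}/N$. Write this conditional mean as $m_i(Y_{<i})$, and set $\theta_i=m_i(Y'_{<i})$. Since $(Y'_{<i},Y_{\ge i})$ has the law of $Y$,
$$\mathbb E\langle\theta_i,Y_i\rangle=\mathbb E|\theta_i|^2=N^{-2}\,\mathbb E|v_{i-1}|^2.$$
Define $H(y,y')=\frac Ns\sum_i\big(\langle\theta_i,y_i\rangle-\frac12|\theta_i|^2\big)$, where now $\theta_i=m_i(y'_{<i})$. The last two displays yield
$$\mathbb EH(Y,Y')\ge\frac1s\Big(D-\frac I{2N}\Big).\tag{5}$$

*Lower bound on the information.* Let $G(y)=\mathbb Ee^{H(y,Y')}$. The Donsker–Varadhan inequality, applied conditionally on $Y$, and then Jensen's inequality give
$$\mathbb EH(Y,Y')\le\operatorname{MI}(Y;Y')+\mathbb E\log G(Y)\le\operatorname{MI}(Y;Y')+\mathbb E\log\mathbb E[G(Y)\mid X].\tag{6}$$
Because $p$ depends only on the sum, the law of $Y$ given $X$ is the same Gaussian law as under $\lambda^{\otimes N}$. Fix $y'$, and put $\Theta=\sum\theta_i$ and $V=N\sum|\theta_i|^2-|\Theta|^2\ge0$. Then
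$$\mathbb E\big[e^{H(Y,y')}\mid X\big]=\exp\Big(\frac{\langle\Theta,X\rangle}s+\frac V{2s^2}-\frac{V+|\Theta|^2}{2s}\Big)\le\exp\Big(\frac{\langle\Theta,X\rangle}s-\frac{|\Theta|^2}{2s}\Big).$$
Taking $\nu$ to be the law of $\Theta/s$, we see that the last term in (6) is at most $S_s(\mu)$. Combine (4)–(6) and let $N\to\infty$. ∎

For $s=1$ the lemma compares $\mu$ with Gaussian mixtures, a point of view proposed in [ELS].

*Proof of Theorem 1.5.* For the first inequality we may assume $I(\mu)<\infty$. Apply Lemma 3.1 to $P_t^*\mu$, for which $S_s\le0$, and let $t\to0$. The other two inequalities follow from (3) with $\Psi(y)=2(1+1/s)y$. ∎

**Example 3.2.** The measures $\gamma_\sigma$ with $\sigma\uparrow1$ show that the constants are optimal for $s=1$. The measure $\frac12N(a,1)+\frac12N(-a,1)$ is $(1+a^2)$-subgaussian, with $I\le a^2$ and $D\ge a^2/2-\log2$. So for large $s$, the gain in the logarithmic Sobolev constant has the correct order $1/s$.

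*Proof of Theorem 1.4.* Let $X\sim\mu$ and $m=\mathbb E|X|^2$, and assume $I(\mu)<\infty$. For $c\ge1$, the law $\tilde\mu$ of $\sqrt c\,X$ is $c$-subgaussian, and
$$2D(\tilde\mu)=2D(\mu)+(c-1)m-n\log c,\qquad I(\tilde\mu)=\frac{I(\mu)}c+\Big(c-\frac1c\Big)m-2n\Big(1-\frac1c\Big).$$
In the inequality $2D(\tilde\mu)\le\frac c{c+1}I(\tilde\mu)$ of Theorem 1.5, the terms containing $m$ cancel. What remains is
$$2D(\mu)\le\frac{I(\mu)}{c+1}+n\log c-2n\,\frac{c-1}{c+1}.$$
Choose $c$ so that $I(\mu)=n(c-1)^2/c=I(\gamma_{1/\sqrt c})$. The right side then equals $n(\log c-1+1/c)=2D(\gamma_{1/\sqrt c})$. Both $D(\gamma_\sigma)$ and $I(\gamma_\sigma)$ decrease on $(0,1]$, so $I(\mu)\ge I(\gamma_\sigma)$.

Thus $I\ge\Psi(D)$ for all subgaussian measures of finite entropy, where $\Psi$ is defined by $\Psi(D(\gamma_\sigma))=I(\gamma_\sigma)$. Now apply (3). The integral there equals $\sqrt n(1-\sigma)$, and $y(t)=D(P_t^*\gamma_\sigma)$. ∎

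The counterexample to the HWI inequality is a random code, whose rate is just large enough to make it subgaussian.

*Proof of Theorem 1.6.* Fix a small $m>0$ and let $n\to\infty$. Put
$$\sigma=\sqrt{1-m^2},\qquad R=m\sqrt n,\qquad\ell=\lceil n^3e^{R^2/2}\rceil.$$
Let $\tau=R-U$, where $U$ has a fixed density on $[0,1]$ with finite Fisher information. For a unit vector $u$, let $\mu_u$ be the law of $\tau u+\sigma Z$, with $Z$ an independent standard Gaussian on $u^\perp$. Take independent standard Gaussian vectors $G_1,\dots,G_\ell$, let $u_i=G_i/|G_i|$, and set
$$\mu=\frac1{2\ell}\sum_i(\mu_{u_i}+\mu_{-u_i}).$$

*Subgaussianity.* We have $\int e_\theta\,d\mu\le\frac1\ell\sum_iF_\theta(u_i)$, where
$$F_\theta(u)=\cosh(Rz)\,e^{-\sigma^2z^2/2-m^2|\theta|^2/2},\qquad z=\langle\theta,u\rangle.$$
Here $F_\theta\le e^{R|z|-z^2/2}\le e^{R^2/2}$. Also $\mathbb EF_\theta(u_i)\le1$, since $u_i$ is $\frac1n$-subgaussian.

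If $|\theta|\ge2\sqrt n/m$, then $F_\theta\le1$. Inside this ball, $\log F_\theta$ is $(3\sqrt n/m)$-Lipschitz in $\theta$. Take a $\frac1n$-net of the ball with $e^{O(n\log n)}$ points. At each point, Chernoff's bound shows that the average exceeds $1+n^{-1/2}$ with probability at most $e^{-n^2/3}$. So, with probability tending to one,
$$\sup_\theta\int e_\theta\,d\mu\le1+\varepsilon,\qquad\varepsilon=O(n^{-1/2}).$$

On this event $\mu$ is $(1+O(\sqrt\varepsilon))$-subgaussian. For $|\theta|\ge\varepsilon^{1/4}$, use $1+\varepsilon\le e^{\sqrt\varepsilon|\theta|^2}$. For smaller $\theta$, use that $\mu$ is even and that $(\cosh(rx)-1)/r^2$ increases in $r>0$. A dilation by a factor $1-o(1)$ therefore makes $\mu$ subgaussian. It does not affect the leading terms in the estimates below.

*Entropy and Fisher information.* Define acute angles by $\sin\phi=m$ and $\cos\psi=e^{-m^2/2}$. Then $h=\phi-\psi$ is positive and $O(m^3)$. Direct computation gives $D(\mu_u)=-n\log\sigma+o(n)$ and $I(\mu_u)=nm^2/\sigma^2+o(n)$. Mixing $2\ell$ measures lowers $D$ by at most $\log(2\ell)$, and $I$ is convex. Hence
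$$D(\mu)\ge n\log\frac{\cos\psi}{\cos\phi}-o(n),\qquad I(\mu)\le n\tan^2\phi+o(n).$$

*Distance.* We use the soft covering argument from information theory, which goes back to Wyner [Wy]. Let $k_i$ be the density of $N(G_i\sin\psi,\cos^2\!\psi\,\mathrm{Id})$, so that $\mathbb Ek_i\equiv1$. Let $V=G_1\sin\psi+G\cos\psi$, with $G$ a further independent standard Gaussian. By symmetry and Jensen's inequality,
$$\mathbb E\,D\Big(\tfrac1\ell\sum k_i\,\gamma\Big)\le\mathbb E\log\Big(1+\frac{k_1(V)}\ell\Big)=O(\sqrt n),$$
because $\log k_1(V)=\frac12(R^2+|V|^2-|G|^2)$.

Let $\pi$ be the even symmetrization of $\frac1\ell\sum k_i\gamma$. Convexity of $D$ and Talagrand's inequality give $\mathbb EW(\pi)=o(\sqrt n)$. Coupling $\mu$ and $\pi$ component by component gives
$$\mathbb EW_2(\mu,\pi)^2\le n\big((\sin\phi-\sin\psi)^2+(\cos\phi-\cos\psi)^2\big)+o(n)\le nh^2+o(n).$$
So some realization in the event above also satisfies $W(\mu)\le(h+o(1))\sqrt n$.

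*Conclusion.* Suppose that (1) holds for all even subgaussian measures. For small $m$ we have $ch\le\tan\phi$, so letting $n\to\infty$ gives
$$\log\frac{\cos(\phi-h)}{\cos\phi}\le h\tan\phi-\frac c2h^2.$$
The left side is $h\tan\phi-\frac12(1+\tan^2\phi)h^2+O(h^3)$. Letting $m\to0$ forces $c\le1$. ∎

## 4. Hypercontractivity

Call $f$ *regular* if it is smooth, bounded between two positive constants, and has bounded derivatives of each order. It suffices to prove the inequalities of Theorems 1.7 and 1.9 for regular functions. Indeed, replace $f$ by $P_\varepsilon\min(f,1/\varepsilon)+\varepsilon$. This increases each of $\|f\|_p$, $[f]$ and $[f^p]^{1/p}$ by at most $\varepsilon$, and Fatou's lemma handles the left sides.

For a probability measure $\nu$, the function $\log g_\nu$ is smooth, convex and at most $|x|^2/2$. Hence
$$|\log g_\nu|+|\nabla\log g_\nu|^2\le C_\nu(1+|x|^2),$$
and $g_\nu^\kappa\gamma$ has Gaussian tails for $0\le\kappa<1$. This justifies the differentiations and integrations by parts below.

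**Lemma 4.1.** *Let $h$ be regular and $0<\kappa<1$. Then $\int hg_\nu^\kappa\,d\gamma$ attains its maximum over probability measures $\nu$. Let $g=g_\nu$ be a maximizer, and let $\mu=gw\,\gamma$ be the probability measure proportional to $hg^\kappa\gamma$. Put*
$$a=\nabla\log g,\qquad b=\nabla\log w,\qquad S=\int\log g\,d\mu,\qquad M=\int\log w\,d\mu.$$
*Then*
$$\int\langle a,b\rangle\,d\mu=0,\qquad\int|b|^2d\mu\ge4M,\qquad\int(|a|^2+|b|^2)\,d\mu\ge2S+4M.$$

*Proof.* Measures of mass at most one form a vaguely compact set. On this set $\nu\mapsto g_\nu(x)$ is continuous, since $\theta\mapsto e_\theta(x)$ vanishes at infinity. By dominated convergence a maximizer exists there, and by homogeneity it has mass one.

Differentiate along $(1-\varepsilon)\nu+\varepsilon\delta_\theta$ at $\varepsilon=0^+$. The difference quotients are monotone by concavity, and we obtain
$$\int we_\theta\,d\gamma\le1\qquad\text{for all }\theta.\tag{7}$$
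The $\nu$-average of the left side is $1$, so equality holds for $\nu$-almost every $\theta$. For such $\theta$, $\mu_\theta=we_\theta\gamma$ is a probability measure, and $\mu=\int\mu_\theta\,d\nu$.

The translate of $\mu_\theta$ by $-\theta$ has density $w(\theta+\cdot)$, so it is subgaussian by (7). Theorem 1.5 gives $4\int\log w\,d\mu_\theta\le\int|b|^2d\mu_\theta$. Integrating in $\nu$ proves the second assertion.

This translate is also centered. Thus $\mu_\theta$ has mean $\theta$, and integration by parts gives $\int b\,d\mu_\theta=0$ for $\nu$-almost every $\theta$. In particular $\int|\theta|^2d\nu\le\int|x|^2d\mu<\infty$. Since $\nabla g=\int\theta e_\theta\,d\nu$, Fubini's theorem yields
$$\int\langle a,b\rangle\,d\mu=\int\Big\langle\theta,\int b\,d\mu_\theta\Big\rangle d\nu(\theta)=0.$$

Finally, for any other mixture density $\tilde g$, Jensen's inequality and (7) give
$$\int\log(\tilde g/g)\,d\mu\le\log\int\tilde gw\,d\gamma\le0.$$
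Hence $S_1(\mu)=S$. As $D(\mu)=S+M$ and $I(\mu)=\int(|a|^2+|b|^2)\,d\mu$, the third assertion is Lemma 3.1 with $s=1$. ∎

**Proposition 4.2.** *Let $\alpha,\beta:[0,t]\to(0,1)$ solve $\alpha'=2\alpha(1-\alpha)$ and $\beta'=4\beta(1-\beta)$. Assume that $\beta\le\alpha$ and $\alpha+\beta\ge1$ on $[0,t]$. For regular $f$, the function*
$$\Lambda(u)=\sup_\nu F(u,\nu),\qquad F(u,\nu)=\log\big\|P_uf\cdot g_\nu^{\alpha(u)-\beta(u)}\big\|_{1/(1-\beta(u))},$$
*is nonincreasing on $[0,t]$.*

*Proof.* Put $\kappa=(\alpha-\beta)/(1-\beta)$ and $h=(P_uf)^{1/(1-\beta)}$, so that $F=(1-\beta)\log\int hg_\nu^\kappa\,d\gamma$. We have $\sup\kappa<1$. Also $\kappa>0$ on $[0,t)$, because $\beta/(1-\beta)$ grows at a faster exponential rate than $\alpha/(1-\alpha)$.

The function $\Lambda$ is lower semicontinuous, as a supremum of continuous functions. It is upper semicontinuous by the compactness used in Lemma 4.1 and the reverse Fatou lemma, since $(g,\kappa)\mapsto g^\kappa$ is upper semicontinuous when $0^0=1$.

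Fix $u\in(0,t)$ and a maximizer $\nu$, and use the notation of Lemma 4.1. Differentiating with $\nu$ fixed,
$$\partial_uF=\int\frac{LP_uf}{P_uf}\,d\mu+(\alpha'-\beta')S+\beta'D(\mu)=\int\frac{LP_uf}{P_uf}\,d\mu+\alpha'S+\beta'M.$$
Let $\xi=\log P_uf$. The definition of $\mu$ gives $\nabla\xi=(1-\alpha)a+(1-\beta)b$. Put $A=\alpha(1-\alpha)$ and $B=\beta(1-\beta)$. Integration by parts and the orthogonality of $a$ and $b$ give
$$\int\frac{LP_uf}{P_uf}\,d\mu=\int\langle\nabla\xi,\nabla\xi-a-b\rangle\,d\mu=-A\int|a|^2d\mu-B\int|b|^2d\mu.$$
Since $\alpha'=2A$ and $\beta'=4B$, we arrive at
$$\partial_uF=-A\Big(\int(|a|^2+|b|^2)\,d\mu-2S-4M\Big)-(B-A)\Big(\int|b|^2d\mu-4M\Big).$$
Both brackets are nonnegative by Lemma 4.1, and $B-A=(\alpha-\beta)(\alpha+\beta-1)\ge0$. So $\partial_uF\le0$.

It follows that
$$\Lambda(u)-\Lambda(u-\varepsilon)\le F(u,\nu)-F(u-\varepsilon,\nu)\le o(\varepsilon).$$
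A continuous function whose upper left derivative is nonpositive throughout $(0,t)$ is nonincreasing. ∎

Both theorems come from this proposition, with different choices of $\alpha$.

*Proof of the inequality in Theorem 1.7.* Take $\beta(0)=1-1/p$, so that $\beta(t)=1-1/q$. The hypotheses of Proposition 4.2 hold whenever $\alpha(0)$ is close enough to $1$. With $\kappa=\kappa(0)$, Hölder's inequality gives
$$\int f^pg_\nu^\kappa\,d\gamma\le\Big(\int f^pg_\nu\,d\gamma\Big)^\kappa\Big(\int f^p\,d\gamma\Big)^{1-\kappa}\le[f^p].$$
Hence $F(t,\delta_\theta)\le\Lambda(0)\le\frac1p\log[f^p]$ for every $\theta$. As $\alpha(0)\to1$ we have $\kappa(t)\to1$, and therefore $\int(P_tf)^qe_\theta\,d\gamma\le[f^p]^{q/p}$. ∎

Corollary 1.8 is the case $f=\mathbf 1_A$, $q=2$, $\rho=e^{-2t}$, since the probability in question is $\|P_t\mathbf 1_A\|_2^2$.

From now on, given $q>1$ and $t>0$, write
$$k=1+(q-1)e^{-2t},\qquad r=1+(q-1)e^{-4t}.$$
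The quantity $k(r-1)/r$ increases with $q$. Solving a quadratic equation shows that
$$q=q_p(t)\iff p-1=\frac{k(r-1)}r.\tag{8}$$

*Proof of Theorem 1.9(1).* By (8), $\eta=1-p/k=1/r-1/k\in(0,1)$. Take $\alpha(t)=\beta(t)=1-1/q$. Then $\beta\le\alpha$ on $[0,t]$, with $\alpha(0)=1-1/k$ and $\beta(0)=1-1/r$.

Both functions increase, so the condition $\alpha+\beta\ge1$ need only be checked at $0$. There it reads $k(r-1)\ge r$, which by (8) is exactly $p\ge2$.

Now $\Lambda(t)=\log\|P_tf\|_q$. At time $0$, since $\frac1r=\frac{1-\eta}p+\eta$, Hölder's inequality gives
$$\|fg_\nu^\eta\|_r=\|f^{1-\eta}(fg_\nu)^\eta\|_r\le\|f\|_p^{1-\eta}\|fg_\nu\|_1^\eta\le\|f\|_p^{1-\eta}[f]^\eta.$$
Proposition 4.2 gives the inequality. For a subgaussian probability density, $[f]=1\le\|f\|_p$. ∎

Optimality rests on two families of sets, which respond to the semigroup at different rates.

**Example 4.3** (Half-lines). With $\rho=e^{-t}$ we have $P_t\mathbf 1_{[a,\infty)}(x)=\Phi\big((\rho x-a)/\sqrt{1-\rho^2}\big)$. Restricting the integral to $x\ge\rho qa/k$ gives
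$$\|P_t\mathbf 1_{[a,\infty)}\|_q\ge e^{-(1+o(1))a^2/(2k)}\qquad(a\to\infty).\tag{9}$$

**Example 4.4** (Balls). Let $B=\{y\in\mathbb R^n:\zeta(y)\ge a\}$, where $\zeta(y)=(n-|y|^2)/\sqrt{2n}$. If $Y,Y'$ are $\rho$-correlated standard Gaussian vectors, then $(\zeta(Y),\zeta(Y'))$ converges in law, as $n\to\infty$, to a standard Gaussian pair with correlation $\rho^2$. Testing $P_t\mathbf 1_B$ against bounded continuous functions of $\zeta$, we get
$$\gamma(B)\to\Phi(-a),\qquad\liminf_{n\to\infty}\|P_t\mathbf 1_B\|_q\ge\|P_{2t}\mathbf 1_{[a,\infty)}\|_q\ge e^{-(1+o(1))a^2/(2r)}.\tag{10}$$
By Anderson's inequality, $[\mathbf 1_B]=\gamma(B)$. So the inequality of Theorem 1.7 can hold in all dimensions only if $r\le p$. This proves the optimality of its exponent.

*Proof of Theorem 1.9(2).* By (8) we can fix $\omega$ with $p-1<\omega<k(r-1)/r$. Let $B$ be as in Example 4.4, and let $E=\{x\in\mathbb R:|x|\ge a\sqrt\omega\}$. On $\mathbb R\times\mathbb R^n$ consider the even probability density
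$$f(x,y)=(1-\varepsilon)\sqrt2\,e^{-x^2/2}+f_1(x,y),\qquad f_1=\frac{\mathbf 1_E(x)\mathbf 1_B(y)}{4\gamma(B)},\qquad\varepsilon=\frac{\gamma(E)}4.$$

We first check that $f$ is subgaussian. The function $j(z)=\gamma(E-z)$ is even, and $|j''|\le\int|x^2-1|\,d\gamma\le1$. Hence
$$\tfrac14\big(j(z)-j(0)\big)\le\tfrac14\min(1,z^2/2)\le\tfrac34\big(1-e^{-z^2/4}\big).$$
Anderson's inequality and $\varepsilon\le\frac14$ now give, for all $z$ and $\theta$,
$$\int f(x+z,y+\theta)\,d\gamma\le(1-\varepsilon)e^{-z^2/4}+\tfrac14j(z)\le1.$$

For each $a$, take $n$ sufficiently large. As $a\to\infty$, (9) and (10) give
$$\log\|f_1\|_p=\frac{a^2}{2p}\big(p-1-\omega+o(1)\big)\to-\infty,$$
$$\log\|P_tf_1\|_q\ge\frac{a^2}2\Big(1-\frac1r-\frac\omega k-o(1)\Big)\to+\infty.$$
Thus $\|f\|_p\le\sqrt2+o(1)$, while $\|P_tf\|_q\ge\|P_tf_1\|_q\to\infty$. ∎
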